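\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mse}{mse}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\VL}{V_{\mathcal L}}
\newcommand{\VN}{V_{\mathcal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Asymptotically Exact Wasserstein Distributionally Robust Estimation\\ for Large Radii or Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:}
This paper studies minimax mean square estimation in the model $y=Hx+w$, where $x$ and $w$ are independent and their distributions lie in two Wasserstein balls with Gaussian centers.
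When the radii are not small, the problem may have no saddle point, and the known upper and lower bounds on its value can differ by a factor of two.
We prove that the upper bound, which is attained by a linear estimator, is asymptotically exact over all measurable estimators.
If each radius is at least $1/\eps$ times the largest standard deviation of its nominal distribution, the relative gap is $O(\eps\ln(1/\eps))$, uniformly in $H$ and in the dimensions.
For well-conditioned models with an $n$-dimensional parameter, it is $O(n^{-1/2}\ln n)$, uniformly in the radii.
We also show that, in every instance, the gap is at most the sum of a fixed number of eigenvalues of an error covariance matrix obtained from a semidefinite program.
Finally, we construct a nonlinear estimator which shows that the rate in $\eps$ is optimal up to the logarithm, and that the eigenvalue bound is optimal up to a constant.

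\section{Introduction}
A distributionally robust estimator minimizes the largest risk over a set of distributions around a nominal one.
The optimization runs over functions and over distributions, so the problem is infinite-dimensional on both sides.
The usual way to solve it is to exhibit a saddle point formed by a linear estimator and a Gaussian distribution.
This has been done for a Kullback--Leibler ball \cite{LN} and for a Wasserstein ball \cite{SNKM} around the joint distribution of the parameter and the observation.

In the linear measurement model it is more natural to keep the parameter and the noise independent and to give each its own ball.
Nguyen et al.\ \cite{NSKM} introduced this Wasserstein distributionally robust estimation (WDRE) problem and asserted that it always has a saddle point of the above kind.
Ding et al.\ \cite{Ding} gave a counterexample and characterized when a saddle point exists.
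In particular, for positive definite nominal covariance matrices $\hat\Sigma_x,\hat\Sigma_w$, one exists if the radii satisfy $\rho_x\rho_w\le\lambda_{\min}^{1/2}(\hat\Sigma_x)\lambda_{\min}^{1/2}(\hat\Sigma_w)$.
For general radii they placed the optimal value $V^*$ between the values of two semidefinite programming (SDP) problems,
\[
\VN\le V^*\le \VL ,
\]
where $\VN$ is the maximin value and $\VL$ is the worst-case risk of the best linear estimator, called the robust linear estimator.
These bounds do not determine $V^*$ even to first order, since $\VL/\VN$ can equal $2$.
Nor is the absence of a saddle point a marginal case.
A fixed amount of uncertainty per coordinate gives radii of order $\sqrt n$, far outside the condition above.
We therefore ask where $V^*$ lies in this interval, and how much a nonlinear estimator can gain.

Related questions have been studied in other models.
In robust linear quadratic control, linear policies are optimal when the noise means are known to be zero \cite{TIKK}.
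When all stages share one distribution with unknown mean, Fiechtner and Blanchet \cite{FB} show that affine policies can be suboptimal, and that the regret gap vanishes over long horizons, where the mean can be learned from repeated observations.
In (WDRE) there is only one observation.
For a deterministic parameter and deterministic noise in two balls, linear methods are optimal by a theorem of Melkman and Micchelli \cite{MM}; this corresponds to zero nominal covariances.
For a parameter in an ellipsoid and known Gaussian noise, linear estimators are asymptotically minimax by Pinsker's theorem \cite{Pinsker}; see \cite{Allard} for a remainder estimate.
Juditsky and Nemirovski \cite{JN} treat intersections of ellipsoids, with a logarithmic loss.
From \cite{Pinsker,JN} we take the idea of starting with a Gaussian prior that meets the constraints on average and truncating it.
That idea alone is not enough here, because the Gaussian prior may have a few dominant directions, and then its norm does not concentrate.

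The paper makes three contributions.
\begin{itemize}
\item We prove that $V^*\ge(1-1200\,\eps\ln(1/\eps))\VL$, where $\eps$ is small if the radii are large or if the estimation error is spread over many coordinates (Theorem \ref{main} and Corollary \ref{cor}).
The proof constructs a nearly least favorable mixture of Gaussian distributions.
A logarithmic barrier reserves part of the transport budget for a shift that leaves $y$ unchanged, and this single shift absorbs most of the fluctuation in both Wasserstein constraints.

\item Writing $\VL=\Tr Q^*$ for an optimal matrix $Q^*$ of the SDP problem in \cite{Ding}, we prove that $V^*\ge\sum_{j>100}\lambda_j(Q^*)$ in every instance (Theorem \ref{spec}).
The argument extends to any number of independent sensors.

\item We construct a nonlinear estimator that improves on the robust linear estimator by a relative amount of order $\eps$ in one regime, and by an absolute amount of order $\lambda_{\max}(Q^*)$ in another (Theorem \ref{sharp}).
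\end{itemize}

Section 2 states the problem and recalls the SDP problem.
Section 3 proves the asymptotic optimality of the robust linear estimator, and Section 4 proves the eigenvalue bound.
Section 5 treats sharpness, and Section 6 concludes.

{\bf Notation:}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.
The eigenvalues of a positive semidefinite matrix are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ beyond its size.
The standard normal density in any dimension is $\varphi$.
A quadratic form $q$ in a centered Gaussian vector can be written as $g^\top Yg$, with $g$ standard normal and $Y$ symmetric.
We write $[q]\triangleq\|Y\|_F=(\Var q/2)^{1/2}$, which is a seminorm in $q$.

\section{Problem Formulation}
Let
\[
y=Hx+w ,
\]
where $H\in\R^{m\times n}$ is known and $x\in\R^n$, $w\in\R^m$ are independent.
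The nominal distributions are Gaussian, and after a translation their means are zero.
With $W_2$ the type-2 Wasserstein distance, the uncertainty set is
\[
\mathbb B\triangleq\left\{P_x\times P_w \;\middle|\; W_2\big(P_x,\mathcal N(0,\hat\Sigma_x)\big)\le\rho_x,\ W_2\big(P_w,\mathcal N(0,\hat\Sigma_w)\big)\le\rho_w\right\}.
\]
Let $\mathcal F$ be the set of Borel functions $f:\R^m\to\R^n$, and put $\mse(f,P)\triangleq\E_P\|x-f(y)\|^2$. We study
\begin{equation}
V^*\triangleq\inf_{f\in\mathcal F}\sup_{P\in\mathbb B}\mse(f,P). \tag{WDRE}\label{wdre}
\end{equation}
Restricting $f$ to affine functions gives the value $\VL$, and exchanging the infimum and the supremum gives $\VN$.
The following assumption is in force throughout.

{\bf Assumption 1.} The radii $\rho_x,\rho_w$ are positive, and $\hat\Sigma_x,\hat\Sigma_w$ are positive semidefinite.

We use the SDP problem for $\VL$ in a probabilistic form.
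A \emph{relaxed strategy} $\C$ consists of three independent centered Gaussian vectors
\[
(\xi_x,\zeta_x)\in\R^{2n},\qquad(\xi_w,\zeta_w)\in\R^{2m},\qquad\mu=(\mu_x,\mu_w)\in\R^{n+m},
\]
with $\Cov\xi_x=\hat\Sigma_x$ and $\Cov\xi_w=\hat\Sigma_w$.
We identify $\C$ with its three covariance matrices, so that the relaxed strategies form a closed convex set.
Put $x=\mu_x+\zeta_x$, $w=\mu_w+\zeta_w$, $y=Hx+w$, and
\[
c_i(\C)\triangleq\E\|\mu_i\|^2+\E\|\zeta_i-\xi_i\|^2\quad(i=x,w),\qquad
J(A,\C)\triangleq\E\|x-Ay\|^2,\qquad Q(\C)\triangleq\Cov(x\mid y).
\]
The functions $c_i$ and $J(A,\cdot)$ are linear in $\C$, and $\min_AJ(A,\C)=\Tr Q(\C)$.

\begin{lemma}[{\cite[Lemma 3.2, Theorem 4.2 and their proofs]{Ding}}]\label{sdp}
Under Assumption 1,
\begin{equation}
\VL=\max\left\{\Tr Q(\C)\;\middle|\;c_x(\C)\le\rho_x^2,\ c_w(\C)\le\rho_w^2\right\}. \label{SDP}
\end{equation}
\end{lemma}

The variables $S,\Sigma_x,\Sigma_w$ of \cite{Ding} are the covariance matrices of $\mu,\zeta_x,\zeta_w$.
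The squared Gelbrich distance used there is the minimum of $\E\|\zeta_i-\xi_i\|^2$ over Gaussian couplings \cite{Gelbrich}.

If a fixed vector $(\bar\mu_x,\bar\mu_w)$ satisfies
\begin{equation}
\|\bar\mu_i\|^2+\E\|\zeta_i-\xi_i\|^2\le\rho_i^2,\qquad i=x,w, \label{hard}
\end{equation}
then the distribution of $(\bar\mu_x+\zeta_x,\bar\mu_w+\zeta_w)$ belongs to $\mathbb B$.
Hence the worst-case risk of any estimator is at least its average risk over random means that satisfy (\ref{hard}).
The Gaussian vector $\mu$ in (\ref{SDP}) satisfies (\ref{hard}) only in expectation.
Our task is to replace it by a vector that always satisfies (\ref{hard}), without making $x$ much easier to estimate.

\section{The Asymptotic Optimality of the Robust Linear Estimator}
Let $v\in\R^n$ be a unit vector minimizing $\|Hv\|$, and let $h\triangleq\|Hv\|$, which may be zero.
Adding a multiple of $(v,-Hv)$ to $(x,w)$ does not change $y$.
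This section works under the following condition.

{\bf Assumption 2.} For some $\eps\in(0,1/4]$,
\[
\lambda_{\max}(\hat\Sigma_x)\le\eps^2\max\{\rho_x^2,\VL\},\qquad
\lambda_{\max}(\hat\Sigma_w)\le\eps^2\max\{\rho_w^2,h^2\VL\}.
\]

Taking $\zeta_i=\xi_i$ and $\mu$ a small Gaussian multiple of $(v,-Hv)$ in (\ref{SDP}) shows that $\VL>0$.
Assumption 2 and the ratio $V^*/\VL$ are unchanged if $x$, $w$ and the radii are multiplied by a common factor.
Until the end of the proof of Theorem \ref{main}, we therefore normalize $\VL=1$ and put
\[
L\triangleq\ln(1/\eps)>1,\qquad\eta\triangleq\eps L,\qquad\tau\triangleq56\eta,\qquad\tau'\triangleq518\eta .
\]
We also suppose that $1200\eta<1$, since otherwise that theorem is trivial. In particular, $\tau+2\tau'<1$.

\subsection{A Barrier Problem}
We first find a nearly optimal relaxed strategy that leaves part of the budget unused.
An amount $\alpha$ is reserved for the direction $(v,-Hv)$, and each constraint keeps a further margin.

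\begin{lemma}\label{barrier}
There are a matrix $A$, a relaxed strategy $\C$ and positive numbers $\alpha,\ell,\gamma_x,\gamma_w$ with the following properties, where $c_i=c_i(\C)$ and $Q=Q(\C)$.

(i) $A$ minimizes $J(\cdot,\C)$, and $\C$ maximizes $\mathfrak L\triangleq J(A,\cdot)-\gamma_xc_x(\cdot)-\gamma_wc_w(\cdot)$ over all relaxed strategies.

(ii) $\gamma_x(\rho_x^2-c_x-\alpha)=\gamma_w(\rho_w^2-c_w-h^2\alpha)=\tau'$, \ $\gamma_x+h^2\gamma_w=1+\ell$, \ and \ $\ell\alpha=\tau$.

(iii) $1-\tau-2\tau'\le\Tr Q+\alpha\le1$, \ $\gamma_xc_x+\gamma_wc_w\le1$, \ and \ $\gamma_x\rho_x^2+\gamma_w\rho_w^2\le2$.
\end{lemma}

\begin{proof}
Put $r_x=\rho_x^2-c_x(\C)-\alpha$ and $r_w=\rho_w^2-c_w(\C)-h^2\alpha$.
On the compact convex set of pairs $(\C,\alpha)$ with $\alpha,r_x,r_w\ge0$, consider
\[
\exp\big(J(A,\C)+\alpha\big)\,\alpha^{\tau}\,r_x^{\tau'}\,r_w^{\tau'} .
\]
This function is continuous, quasi-concave in $(\C,\alpha)$ and convex in $A$.
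Its maximum over $(\C,\alpha)$ tends to infinity with $\|A\|$, because there is a pair with $\alpha,r_x,r_w>0$ and $\Cov y\succ0$.
By Sion's theorem \cite{Sion} it has a saddle point $(A;\C,\alpha)$.
The saddle value is positive, so $\alpha,r_x,r_w>0$ there.
Define $\gamma_i=\tau'/r_i$ and $\ell=\tau/\alpha$.
The first-order conditions for the logarithm of the function, in $\C$ and in $\alpha$, give (i) and (ii).

By (ii),
\begin{equation}
\gamma_x(\rho_x^2-c_x)+\gamma_w(\rho_w^2-c_w)=\alpha+\tau+2\tau'. \label{slack}
\end{equation}
If $\C'$ is optimal in (\ref{SDP}), then $\mathfrak L(\C')\le\mathfrak L(\C)$ and (\ref{slack}) give $1\le J(A,\C')\le\Tr Q+\alpha+\tau+2\tau'$.
Next, add to $\mu$ an independent $\mathcal N(0,\alpha)$ multiple of $(v,-Hv)$.
The result is feasible in (\ref{SDP}) and has value $\Tr Q+\alpha$, so $\Tr Q+\alpha\le1$.
Finally, the strategy with $\zeta_i=\xi_i$ and $\mu=0$ shows that $\mathfrak L(\C)\ge0$, that is, $\gamma_xc_x+\gamma_wc_w\le\Tr Q$.
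Adding (\ref{slack}) gives the last inequality in (iii).
\end{proof}

We fix these objects and rescale by the multipliers.
The subscript $1$ denotes an $x$-component multiplied by $\sqrt{\gamma_x}$, and the subscript $2$ a $w$-component multiplied by $\sqrt{\gamma_w}$.
In the rest of this section, $\mu=(\mu_1,\mu_2)$, $\zeta=(\zeta_1,\zeta_2)$ and $\xi=(\xi_1,\xi_2)$ are the rescaled vectors. Define
\[
M=[M_1,\ M_2]\triangleq\left[\frac{I_n-AH}{\sqrt{\gamma_x}},\ -\frac{A}{\sqrt{\gamma_w}}\right],\qquad
N\triangleq\begin{bmatrix}\sqrt{\gamma_x}\,I_n\\-\sqrt{\gamma_w}\,H\end{bmatrix},\qquad
D\triangleq I-M^\top M ,
\]
and let $D_{ij}$ be the blocks of $D$. Then
\begin{equation}
MN=I_n,\qquad N^\top N\succeq(1+\ell)I_n,\qquad\|Nv\|^2=1+\ell. \label{MN}
\end{equation}
The error $e\triangleq x-Ay=M(\mu+\zeta)$ has covariance $Q$ and is independent of $y$, because $A$ minimizes $J(\cdot,\C)$. Put
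\[
b\triangleq M\mu,\qquad B\triangleq\Cov b\preceq Q,\qquad\delta=(\delta_1,\delta_2)\triangleq Nb-\mu,\qquad\bar\ell\triangleq\max\{1,\ell\}.
\]
Thus $b$ is the bias of $Ay$, and $\delta$ is the difference between the unobservable shift that causes this bias and the actual shift $\mu$.
Lemma \ref{barrier} gives $\gamma_i\rho_i^2\le2$ and $\gamma_x,\,h^2\gamma_w\le2\bar\ell$. Hence Assumption 2 implies
\begin{equation}
\Cov\xi\preceq2\bar\ell\eps^2I. \label{xi}
\end{equation}

\begin{lemma}\label{kkt}
We have $D\succeq0$ and $\Cov\delta\preceq\Cov(D\zeta)$. Moreover, almost surely,
\[
D\mu=0,\qquad D_{ii}\zeta_i=\xi_i\quad(i=1,2),\qquad\mu=M^\top b,\qquad\|\mu\|=\|b\|,\qquad\|\delta\|^2\ge\ell\|b\|^2 .
\]
\end{lemma}

\begin{proof}
In the new variables,
\[
\mathfrak L=\sum_{i=1}^2\left(\E\|M_i\zeta_i\|^2-\E\|\zeta_i-\xi_i\|^2\right)-\E[\mu^\top D\mu].
\]
Maximality in $\Cov\mu$ gives $D\succeq0$ and $D\mu=0$, and hence $\mu=M^\top b$ and $\|\mu\|=\|b\|$.
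If $\zeta_i$ is replaced by $\zeta_i+t(\xi_i-D_{ii}\zeta_i)$, the derivative of $\mathfrak L$ at $t=0$ is $2\E\|\xi_i-D_{ii}\zeta_i\|^2$, which must vanish.
By (\ref{MN}), $\ip{Nb}{\mu}=\|b\|^2$, so $\|\delta\|^2=\|Nb\|^2-\|b\|^2\ge\ell\|b\|^2$.

The vector $\mu+\zeta-Ne=\big(\sqrt{\gamma_x}Ay,\ \sqrt{\gamma_w}(I_m-HA)y\big)$ is independent of $e$.
Therefore $\Cov(Nb)\preceq\Cov(Ne)\preceq\Cov(\mu+\zeta)$.
Multiply on both sides by $D$, and use $DNb=Nb-M^\top b=\delta$ and $D\mu=0$.
\end{proof}

\subsection{The Fluctuation of the Two Transport Costs}
The costs $\|\mu_1\|^2$ and $\|\mu_2\|^2$ need not concentrate.
The next lemma shows that, up to errors of order $\eps$, both fluctuate through the single quantity $\|b\|^2$.
It also shows that the reserve $\alpha=\tau/\ell$ is large compared with the fluctuation of $\|b\|^2$.

\begin{lemma}\label{fluct}
(i) $\min\{\ell,1\}\,\|B\|_F\le7\eps$.

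(ii) If $\ell\le1$, then $q\triangleq\|\mu_1\|^2-\gamma_x\|b\|^2$ and $\theta\triangleq\sqrt{\gamma_x}\ip{v}{\delta_1}$ satisfy $[q]\le11\eps$ and $\Var\theta\le8\eps^2+4\eps\ell$.
\end{lemma}

\begin{proof}
{\bf Step 1:} We bound the eigenvalues of $\Cov\delta$.

By Lemma \ref{kkt}, $D\zeta=\xi-\chi$, where $\chi_1=M_1^\top M_2\zeta_2$ and $\chi_2=M_2^\top M_1\zeta_1$ are independent.
Let $G_i=M_iM_i^\top$ and $T_i=\Cov(M_i\zeta_i)^{1/2}$.
Then $G_1+G_2\preceq I$ because $D\succeq0$, and $\|T_1\|_F^2+\|T_2\|_F^2\le\Tr Q\le1$.
From $(I-G_2)M_2\zeta_2=M_2\xi_2$ and (\ref{xi}) we get $\|(I-G_2)T_2\|\le(2\bar\ell)^{1/2}\eps$. Hence
\[
\|\Cov\chi_1\|_F=\|T_2G_1T_2\|_F\le\|T_2(I-G_2)T_2\|_F\le(2\bar\ell)^{1/2}\eps\|T_2\|_F .
\]
The same holds with the indices exchanged, so $\|\Cov\chi\|_F^2\le2\bar\ell\eps^2$.
Since $\Cov\delta\preceq2\Cov\xi+2\Cov\chi$, we obtain
\[
\lambda_j(\Cov\delta)/\bar\ell\le4\eps^2+\kappa_j\quad\text{for all }j,\qquad\text{where }\sum\nolimits_j\kappa_j^2\le9\eps^2 .
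\]
Suppose that $Y\succeq0$, $\Tr Y\le6$ and $\lambda_j(Y)\le\lambda_j(\Cov\delta)/\bar\ell$ for all $j$.
By the Cauchy--Schwarz inequality, $\|Y\|_F^2\le24\eps^2+3\eps\|Y\|_F$, and so
\begin{equation}
\|Y\|_F\le7\eps. \label{Y}
\end{equation}
Write $b$ and $\delta$ as linear functions of one standard normal vector.
The inequality $\|\delta\|^2\ge\ell\|b\|^2$ between quadratic forms then gives $\lambda_j(\Cov\delta)\ge\ell\lambda_j(B)$.
Thus (\ref{Y}) applies to $Y=\ell B/\bar\ell$, which proves (i).

{\bf Step 2:} From now on $\ell\le1$. We show that every fixed $p=(p_1,p_2)\in\R^{n+m}$ satisfies
\begin{equation}
\Var\ip{p_1}{\delta_1}\le4\eps^2\|p\|^2+4\eps\,p^\top Dp. \label{p}
\end{equation}
Let $\bar\zeta=(0,\zeta_2)$ and $Z=\Cov(\zeta_2)^{1/2}$.
By (\ref{xi}), $\|D_{22}Z\|\le\sqrt2\eps$.
Also $\|Z\|\le1+\sqrt2\eps$, since $\E\|\zeta_2-\xi_2\|^2=\gamma_wc_w\le1$.
As $\eps\le1/4$, it follows that $\|\Cov(D^{1/2}\bar\zeta)\|=\|ZD_{22}Z\|\le2\eps$. Now
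\[
\ip{p_1}{(D\zeta)_1}=\big(\ip{p_1}{\xi_1}-\ip{p_2}{\xi_2}\big)+\ip{D^{1/2}p}{D^{1/2}\bar\zeta}.
\]
The two terms on the right have variances at most $2\eps^2\|p\|^2$ and $2\eps\,p^\top Dp$.
Together with $\Cov\delta\preceq\Cov(D\zeta)$, this proves (\ref{p}).

{\bf Step 3:} We prove (ii).

For $p=Nv$ we have $\|p\|^2\le2$ and $p^\top Dp=\ell$ by (\ref{MN}), so (\ref{p}) gives the bound on $\Var\theta$.
Since $\sqrt{\gamma_x}\,b=\mu_1+\delta_1$, we have $q=-\|\delta_1\|^2-2\ip{\mu_1}{\delta_1}$.
Moreover, $\|\delta_1\|^2\le(\sqrt2+1)^2\|b\|^2\le6\|b\|^2$.
Hence (\ref{Y}) applies to $Y=\Cov\delta_1$ and gives $[\|\delta_1\|^2]\le7\eps$.

Let $\Pi$ be the orthogonal projection onto the null space of $D$.
Then $\ip{\mu_1}{\delta_1}=\ip{\mu}{\Pi(\delta_1,0)}$.
Write $\mu=Ug$ and $\Pi(\delta_1,0)=Wg$ with $g$ standard normal.
Here $\|U\|_F^2=\Tr B\le1$, and $\|W\|\le2\eps$ by (\ref{p}).
Therefore $[\ip{\mu_1}{\delta_1}]\le\|U^\top W\|_F\le2\eps$, and $[q]\le7\eps+4\eps$.
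\end{proof}

\subsection{A Nearly Least Favorable Mixture for (\ref{wdre})}
We need two elementary facts about Gaussian vectors.

\begin{lemma}\label{gauss}
(i) A quadratic form $q$ and a linear form $\theta$ in a centered Gaussian vector satisfy
\[
\Pr\big(|q-\E q|>8L[q]\big)\le3\eps^2,\qquad\Pr\big(\theta^2>4L\Var\theta\big)\le2\eps^2 .
\]

(ii) If $e$ is centered Gaussian and independent of $y$, then for every event $G$ and every Borel function $k$,
\[
\E\big[1_G\|e-k(y)\|^2\big]\ge\big(1-\sqrt{12\Pr(G^c)}\big)\,\E\|e\|^2 .
\]
\end{lemma}

\begin{proof}
(i) For $|t|\le1/4$ we have $-t-\frac12\ln(1-2t)\le2t^2$.
Diagonalizing $q\ne0$ therefore gives $\E\exp\big(\pm(q-\E q)/(4[q])\big)\le\exp(1/8)$, and Markov's inequality gives the first bound.
The second is the usual Gaussian tail bound.

(ii) Let $(e',1_{G'})$ be a conditionally independent copy of $(e,1_G)$ given $y$. Then
\[
\E\big[1_G\|e-k(y)\|^2\mid y\big]\ge\Pr(G\mid y)\Tr\Cov(e\mid G,y)\ge\tfrac12\E\big[1_G1_{G'}\|e-e'\|^2\mid y\big].
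\]
Since $1_G1_{G'}\ge1-1_{G^c}-1_{G'^c}$, the expectation of the right side is at least $\E\|e\|^2-\E[1_{G^c}\|e-e'\|^2]$.
The vectors $e,e'$ are independent, so $\E\|e-e'\|^4\le12(\E\|e\|^2)^2$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that Assumptions 1 and 2 hold. Then
\[
\left(1-1200\,\eps\ln\frac1\eps\right)\VL\le V^*\le\VL .
\]
\end{theorem}

\begin{proof}
Only the first inequality needs proof. Steps 1--3 treat the case $\ell\le1$.

{\bf Step 1:} We construct the random mean.

Let $G$ be the event, determined by $\mu$, on which
\[
\big|\|b\|^2-\Tr B\big|\le\alpha,\qquad\ip{b}{v}^2\le\alpha/2,\qquad|q-\E q|\le88\eta,\qquad\alpha\theta^2\le928\eta^2 .
\]
By Lemma \ref{fluct}, $8L\|B\|_F\le56\eta/\ell=\alpha$ and $8L[q]\le88\eta$.
Since $\alpha\le1$ and $\ell\alpha=\tau$, we also have $4L\alpha\Var\theta\le4L(8\eps^2+4\eps\tau)\le928\eta^2$.
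Hence Lemma \ref{gauss}(i) gives $\Pr(G^c)\le10\eps^2$.

Put $a\triangleq\alpha+\Tr B-\|b\|^2$, so that $0\le a\le2\alpha$ on $G$. There, the equation
\begin{equation}
\beta^2+2\ip{b}{v}\beta=a,\qquad\text{that is,}\qquad\|b+\beta v\|^2=\Tr B+\alpha, \label{beta}
\end{equation}
has a nonnegative root and a nonpositive root.
Given $\mu$, and independently of $\zeta$, choose $\beta$ among these roots with probabilities that make its mean zero. On $G$ we then have
\[
\E[\beta\mid\mu]=0,\qquad\E[\beta^2\mid\mu]=a,\qquad\beta^2\le\big(\sqrt{1/2}+\sqrt{5/2}\big)^2\alpha\le6\alpha .
\]
The new mean is $\mu'\triangleq\mu+\beta Nv$. In the original units it is $(\mu_x+\beta v,\ \mu_w-\beta Hv)$.

{\bf Step 2:} We show that the new mean satisfies (\ref{hard}) on $G$.

By Lemma \ref{barrier}(ii), the two inequalities in (\ref{hard}) are equivalent to
\[
\Delta_1\triangleq\|\mu_1'\|^2-\E\|\mu_1\|^2-\gamma_x\alpha\le\tau',\qquad
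\Delta_2\triangleq\|\mu_2'\|^2-\E\|\mu_2\|^2-h^2\gamma_w\alpha\le\tau'.
\]
From $\mu_1=\sqrt{\gamma_x}\,b-\delta_1$, and from $\mu=M^\top b$ and (\ref{MN}), we get
\[
\|\mu_1'\|^2=q+\gamma_x\|b+\beta v\|^2-2\beta\theta,\qquad\|\mu'\|^2=\|b+\beta v\|^2+\ell\beta^2 .
\]
We also have $\E\|\mu_1\|^2=\E q+\gamma_x\Tr B$ and $\E\|\mu\|^2=\Tr B$. So (\ref{beta}) gives
\[
|\Delta_1|=|q-\E q-2\beta\theta|\le\big(88+2\sqrt{6\cdot928}\big)\eta\le238\eta,\qquad
\Delta_1+\Delta_2=\ell(\beta^2-\alpha)\le5\tau=280\eta .
\]
Thus $\Delta_1,\Delta_2\le518\eta=\tau'$.

{\bf Step 3:} We bound the risk of an arbitrary $f\in\mathcal F$.

Under the new mean the parameter is $x+\beta v$ and the observation is still $y$. By Steps 1 and 2,
\[
\sup_{P\in\mathbb B}\mse(f,P)\ge\E\big[1_G\|x+\beta v-f(y)\|^2\big]=\E\big[1_G\|x-f(y)\|^2\big]+\E[1_Ga].
\]
By Lemma \ref{gauss}(ii) with $k(y)=f(y)-Ay$, the first term is at least $\Tr Q-11\eps$.
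Since $\E a=\alpha$ and $\E a^2=\alpha^2+2\|B\|_F^2\le2$, the second is at least $\alpha-5\eps$.
Lemma \ref{barrier}(iii) now gives $V^*\ge1-\tau-2\tau'-16\eps\ge1-1200\eta$.

{\bf Step 4:} We treat the case $\ell>1$.

Here $\alpha<\tau$, and $[\|\mu_i\|^2]\le\|\Cov\mu\|_F=\|B\|_F\le7\eps$.
Let $G$ be the event that $\|\mu_i\|^2-\E\|\mu_i\|^2\le56\eta$ for $i=1,2$.
Then $\Pr(G^c)\le6\eps^2$, and on $G$ the mean $(\mu_x,\mu_w)$ itself satisfies (\ref{hard}).
As in Step 3, with $\beta=0$,
\[
V^*\ge\Tr Q-11\eps\ge1-2\tau-2\tau'-11\eps\ge1-1200\eta. \qedhere
\]
\end{proof}

Assumption 2 covers two different regimes, and in both it can be checked from the data.

\begin{corollary}\label{cor}
Suppose that Assumption 1 holds.

(i) (Large radii.) If $\rho_x\ge\lambda_{\max}^{1/2}(\hat\Sigma_x)/\eps$ and $\rho_w\ge\lambda_{\max}^{1/2}(\hat\Sigma_w)/\eps$ for some $\eps\in(0,1/4]$, then $1-V^*/\VL\le1200\,\eps\ln(1/\eps)$, for all $n$, $m$ and $H$.

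(ii) (Large dimension.) Fix $\kappa\ge1$. If all eigenvalues of $\hat\Sigma_x$, $\hat\Sigma_w$ and $H^\top H$ lie in $[1/\kappa,\kappa]$, then, as $n\to\infty$,
\[
\sup_{\rho_x,\rho_w>0}\left(1-\frac{V^*}{\VL}\right)=O\left(\frac{\ln n}{\sqrt n}\right),
\]
with a constant that depends only on $\kappa$.
\end{corollary}

\begin{proof}
Part (i) is immediate.
In (ii), $\VL$ is at least the minimum mean square error of the nominal distribution, so
$\VL\ge\Tr(\hat\Sigma_x^{-1}+H^\top\hat\Sigma_w^{-1}H)^{-1}\ge n/(2\kappa^2)$.
For large $n$, Assumption 2 therefore holds with $\eps^2=2\kappa^4/n$, whatever the radii are.
\end{proof}

\begin{remark}
Part (i) involves the largest nominal eigenvalues and not the traces.
It thus applies when the squared radii are any fixed fraction of the traces and the spectra are spread out, a case in which the nominal distributions cannot be neglected.
If $\hat\Sigma_x=0$ and $\hat\Sigma_w=0$, letting $\eps\to0$ gives $V^*=\VL$, in agreement with \cite{MM}.
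The maximin value does not enjoy such a bound.
For $n=m=1$, $H=1$, unit radii and zero nominal variances, $\VN=1/2$ while $V^*=\VL=1$.
\end{remark}

\section{A Lower Bound from the Eigenvalues of the SDP Solution}
Once (\ref{SDP}) has been solved, its solution gives a second lower bound, which does not need Assumption 2.
In this section we enforce (\ref{hard}) by taking a section of a log-concave density.
We use Pr\'ekopa's theorem \cite{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function.
The auxiliary symbols of Section 3 are no longer in use.

\subsection{Sections of a Log-concave Density}
\begin{lemma}\label{homo}
Let $p$ be a log-concave probability density on $\R^K$ with mean $\bar t$, and let $\Lambda\ge p$ be log-concave. For $0<\vartheta<1$,
\[
\big(\sup\Lambda/p(\bar t)\big)^{\vartheta}\le(1-\vartheta)^{-K}\int\Lambda .
\]
\end{lemma}

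\begin{proof}
For all $t,t'$ we have $\Lambda(\vartheta t'+(1-\vartheta)t)\ge\Lambda(t')^\vartheta p(t)^{1-\vartheta}$.
Integrate over $t$.
Since $p^{-\vartheta}$ is convex, Jensen's inequality gives $\int p^{1-\vartheta}\ge p(\bar t)^{-\vartheta}$.
\end{proof}

With $\Lambda=p$ and $\vartheta\to0$, this is Fradelizi's inequality $\sup p\le\exp(K)\,p(\bar t)$ \cite{Fradelizi}.

\begin{lemma}\label{section}
Let $F(u,v,t)$ be a probability density, with $t\in\R^K$ and $u,v$ of any dimensions.
Suppose that $\int F\,\mathrm dt=\varphi(u)\varphi(v)$ for all $u,v$, that $F/(\varphi(u)\varphi(v))$ is bounded, and that $F\exp(\|v\|^2/4)$ is log-concave.
Let $p$ be the marginal density of $t$ and $\bar t$ its mean.
Then the expectation $\bar\E$ under the density $F(\cdot,\cdot,\bar t)/p(\bar t)$ satisfies
\[
\bar\E\big\|\bar\E[v\mid u]\big\|^2\le20K .
\]
\end{lemma}

\begin{proof}
Define
\[
\Phi(c,u,t)=\int F(u,v,t)\exp\left(\frac{\|v\|^2-\|v-c\|^2}{4}\right)\mathrm dv,\qquad
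\Psi(u)=\sup_{c,t}\Phi(c,u,t),
\]
and $\Lambda(t)=\int\Psi(u)^{2/3}\Phi(0,u,t)^{1/3}\,\mathrm du$.
These functions and $p$ are finite and log-concave, and $\Lambda\ge p$.
Moreover, $\int\Phi(c,u,t)\,\mathrm dt=\varphi(u)\exp(-\|c\|^2/8)\le\varphi(u)$. Integrate the inequality
\[
\Phi\big(\tfrac23c,\,u,\,\tfrac23t'+\tfrac13t\big)\ge\Phi(c,u,t')^{2/3}\,\Phi(0,u,t)^{1/3}
\]
over $t$, take the supremum over $(c,t')$, and integrate over $u$.
This gives $\int\Lambda\le3^K$.
Lemma \ref{homo} with $\vartheta=2/3$ then gives $\Lambda(\bar t)\le27^Kp(\bar t)$.

Let $\bar v(u)=\bar\E[v\mid u]$.
Choosing $c=\bar v(u)$ and using Jensen's inequality, we get $\Psi(u)\ge\Phi(0,u,\bar t)\exp(\|\bar v(u)\|^2/4)$.
Hence $\bar\E\exp(\|\bar v\|^2/6)\le\Lambda(\bar t)/p(\bar t)\le27^K$, and so $\bar\E\|\bar v\|^2\le6K\ln27\le20K$.
\end{proof}

\subsection{Replacing Average Constraints by Almost Sure Constraints}
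\begin{lemma}\label{round}
Let $x$ and $y$ be linear functions of independent standard normal vectors $g$ and $\nu$, let $Q=\Cov(x\mid y)$, and let $P_1,\dots,P_k\succeq0$.
There is a distribution $\pi$ supported on $\{g\mid g^\top P_ig\le\Tr P_i,\ i=1,\dots,k\}$ such that, when $g$ is drawn from $\pi$ independently of $\nu$,
\[
\inf_f\E\|x-f(y)\|^2\ge\sum_{j>36k+28}\lambda_j(Q).
\]
\end{lemma}

\begin{proof}
We may assume that every $P_i$ is nonzero and that $\lambda\triangleq\lambda_{36k+28}(Q)>0$.
Multiplying $x$ by a contraction that commutes with $Q$, we can replace each $\lambda_j(Q)$ by $\min\{\lambda_j(Q),\lambda\}$.
This does not increase the minimum mean square error under any distribution.
So it suffices to prove the lower bound $\Tr Q-(36k+28)\lambda$ when $Q\preceq\lambda I$.

{\bf Step 1:} We shrink $g$.

Let $X$ maximize $\sum_i\ln\Tr(P_iX)-\Tr X/8$ over $0\preceq X\preceq I$.
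Put $s_i=\Tr(P_iX)>0$ and $G=\sum_iP_i/s_i$.
By first-order optimality, $X$ maximizes $\Tr((G-I/8)X)$ over the same set.
Hence $X$ is the identity on the eigenspaces of $G$ with eigenvalue above $1/8$, and zero on those with eigenvalue below $1/8$.
With $P_i'=(I-X)^{1/2}P_i(I-X)^{1/2}$, it follows that
\[
\Tr X\le8\Tr(GX)=8k,\qquad\sum_{i=1}^kP_i'/s_i\preceq I/8,\qquad\Tr P_i'+s_i=\Tr P_i .
\]

Substitute $g=(I-X)^{1/2}g'$ with $g'$ standard normal, and let $Q'$ be the new conditional covariance. We claim that
\begin{equation}
Q'\preceq Q,\qquad\Tr Q'\ge\Tr Q-8k\lambda. \label{shrink}
\end{equation}
Choose orthonormal coordinates $(u,v)$ for $(g,\nu)$ in which $y$ is an injective linear function of $u$.
Then $x$ is a linear function of $u$ plus $Rv$, where $RR^\top=Q$.
After the substitution, $(u,v)$ has covariance $I-\tilde X$, where $\tilde X\succeq0$ and $\Tr\tilde X\le8k$.
So $Q'=RZR^\top$ with $Z=\Cov(v\mid u)\preceq I$.
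Linear regression gives $Z=\Gamma(I-\tilde X)\Gamma^\top$ for a matrix of the form $\Gamma=[\Gamma_0,\ I]$.
Since $\Gamma\Gamma^\top\succeq I$, the matrix $\Gamma^\top\Gamma$ dominates an orthogonal projection of rank $\dim v$.
Thus $\Tr(I-Z)\le\Tr\tilde X$, which proves (\ref{shrink}).

{\bf Step 2:} We take a section.

In the new model write $e=x-\E[x\mid y]=R_1g'+R_2\nu$.
We keep this linear function $e$ fixed when the distribution of $g'$ changes.
Put $P_0'=R_1^\top R_1\preceq\lambda I$, $s_0=8\lambda$, $K=k+1$ and $q_i=g'^\top P_i'g'$.
Let $t_i$ be $q_i$ plus an independent exponential variable with mean $s_i$, for $i=0,\dots,k$.
The joint density of $\omega=(g',\nu)$ and $t$ is
\[
F(\omega,t)=\varphi(\omega)\prod_{i=0}^k\frac1{s_i}\exp\left(\frac{q_i-t_i}{s_i}\right)1\{q_i\le t_i\}.
\]
Because $\sum_{i=0}^kP_i'/s_i\preceq I/4$, the function $F\exp(\|\omega\|^2/4)$ is log-concave.
The mean of $t$ is given by $\bar t_i=\Tr P_i'+s_i$.

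Under the density $F(\cdot,\bar t)/p(\bar t)$, the vector $\nu$ is still standard normal and independent of $g'$.
Also $g^\top P_ig=q_i\le\bar t_i=\Tr P_i$ for $i\ge1$.
We let $\pi$ be the resulting distribution of $g$.

{\bf Step 3:} We bound the minimum mean square error, which equals $\bar\E\|e\|^2-\bar\E\|\bar\E[e\mid y]\|^2$.

For $a\ge0$, the formula for $F$ and Fradelizi's inequality show that the event $\bar t_0-q_0\ge as_0$ has probability
\[
\exp(-a)\,p(\bar t_0-as_0,\bar t_1,\dots,\bar t_k)/p(\bar t)\le\exp(K-a).
\]
Hence $\bar\E(\bar t_0-q_0)\le(K+1)s_0$, and so
\[
\bar\E\|e\|^2=\bar\E q_0+\|R_2\|_F^2\ge\Tr Q'-8K\lambda .
\]
Now choose coordinates $(u,v)$ for $\omega$ as in Step 1. Then $e=R'v$ with $\|R'\|^2\le\lambda$.
Lemma \ref{section} gives $\bar\E\|\bar\E[e\mid y]\|^2\le20K\lambda$.
With (\ref{shrink}), the total loss is at most $(8k+28K)\lambda=(36k+28)\lambda$.
\end{proof}

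\begin{theorem}\label{spec}
Suppose that Assumption 1 holds, and let $Q^*=Q(\C^*)$ for any optimal solution $\C^*$ of (\ref{SDP}). Then
\[
\sum_{j>100}\lambda_j(Q^*)\le V^*\le\sum_{j\ge1}\lambda_j(Q^*)=\VL .
\]
In particular, $\VL-V^*\le100\,\lambda_{\max}(Q^*)$.
\end{theorem}

\begin{proof}
Write the mean $(\mu_x,\mu_w)$ of $\C^*$ as a linear function of $g$, and $(\zeta_x,\zeta_w)$ as a linear function of $\nu$.
Apply Lemma \ref{round} with $k=2$ to the quadratic forms $\|\mu_x\|^2$ and $\|\mu_w\|^2$.
Every mean drawn from $\pi$ satisfies (\ref{hard}).
\end{proof}

\begin{remark}
The proof does not depend on having two balls.
Suppose that $x$ and $y$ are linear functions of $k$ independent sources, each with its own Wasserstein ball around a Gaussian distribution, as in a system with $k-1$ sensors.
Gelbrich's inequality \cite{Gelbrich} and Sion's theorem bound the minimax risk from above by the value $\Tr Q^*$ of the analogue of (\ref{SDP}) with $k$ constraints.
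Lemma \ref{round} bounds it from below by $\sum_{j>36k+28}\lambda_j(Q^*)$.
\end{remark}

\section{The Sharpness of the Two Bounds}
One family of instances serves for both theorems. For $s\in(1,2]$ put $t=s^2-1$, and take
\begin{equation}
n=m=d,\quad H=I_d,\quad\hat\Sigma_x=(t/s)^2I_d,\quad\hat\Sigma_w=0,\quad\rho_x^2=(1+s^{-2})d,\quad\rho_w^2=4d. \label{family}
\end{equation}
The estimator below lets its gain depend on $\|y\|$, as in \cite{JS}.

\begin{theorem}\label{sharp}
For (\ref{family}), problem (\ref{SDP}) has an optimal solution with $Q^*=\frac{4s^2}{s^2+1}I_d$.
There are absolute constants $c>0$ and $d_0$ such that
\[
\VL-V^*\ge c\,t\qquad\text{for all }d\ge d_0\text{ and }s\in(1,2].
\]
\end{theorem}

\begin{proof}
{\bf Step 1:} We solve the linear problem.

Let $f_0(y)=ty/(t+2)$, with error $e=(2x-tw)/(t+2)$.
Fix $P\in\mathbb B$, and let $W_x,W_w$ be the Wasserstein distances of its marginals from the nominal ones.
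Write $x=\mu_x+x_0$ and $w=\mu_w+w_0$, where $\mu_x,\mu_w$ are the means.
Couple $x$ optimally with $(t/s)g$, where $g$ is standard normal, and take $w$ independent of $(x,g)$.
Then $W_x^2=\|\mu_x\|^2+\E\|x_0-(t/s)g\|^2$ and $W_w^2=\|\mu_w\|^2+\E\|w_0\|^2$. Expanding the squares gives
\[
(t+2)^2\,\E\|e\|^2=4td+4s^2W_x^2+ts^2W_w^2-t\left(4\E\|x_0-sg\|^2+\E\|w_0\|^2+\|2\mu_x+\mu_w\|^2\right).
\]
Let $\Delta^2$ be the expression in parentheses plus $4d-W_w^2$. Since $t+2\le5$,
\begin{equation}
\mse(f_0,P)\le\frac{4s^2d}{s^2+1}-\frac{t\Delta^2}{25}. \label{deficit}
\end{equation}
On the other hand, let $g'$ be an independent copy of $g$.
The relaxed strategy $\mu=(g',-2g')$, $\xi_x=(t/s)g$, $\zeta_x=sg$, $\zeta_w=0$ is feasible and has $Q=\frac{4s^2}{s^2+1}I_d$.
By (\ref{deficit}) it is optimal.

{\bf Step 2:} We compare $P$ with a worst case for $f_0$.

Choose $u$ with $\|u\|^2=d$ such that $\mu_w$ is a nonnegative multiple of $-u$.
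Then $\|\mu_w+2u\|^2\le4d-\|\mu_w\|^2\le\Delta^2$, and hence $\|\mu_x-u\|\le\Delta$.
Put $x^\circ=u+sg$ and $w^\circ=-2u$, with observation and error
\[
y^\circ=sg-u,\qquad e^\circ=\frac{2s}{s^2+1}(su+g).
\]
The $L^2$ norms of $y-y^\circ$ and $e-e^\circ$ are at most $3\Delta$.

Let $R=\sqrt{(s^2+1)d}$, $T^\circ=\|y^\circ\|-R$ and $U^\circ=\ip{e^\circ}{y^\circ}/R$.
With $X_1=(\|g\|^2-d)/\sqrt d$ and $X_2=\ip ug/\sqrt d$,
\[
T^\circ=\frac{\sqrt d\,(s^2X_1-2sX_2)}{\|y^\circ\|+R},\qquad U^\circ=\frac{2s\,(sX_1+tX_2)}{(s^2+1)^{3/2}} .
\]
The distribution of this pair does not depend on the direction of $u$, and $U^\circ$ is bounded in $L^2$.
Let $d\to\infty$ and $s\to s_0\in[1,2]$.
By the central limit theorem, $(T^\circ,U^\circ)$ converges in distribution to a centered Gaussian pair with covariance $2s_0^2/(s_0^2+1)^2>0$.
Fix an odd $1$-Lipschitz function $\psi$ that is supported on $[-1,1]$ and positive on $(0,1)$.
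Then $\E[\psi(T^\circ)U^\circ]$ has a positive limit.
By compactness of $[1,2]$, there are $c_0>0$ and $d_0$ such that $\E[\psi(T^\circ)U^\circ]\ge c_0$ for all $d\ge d_0$ and all $s$.

{\bf Step 3:} We correct $f_0$.

Let $T=\|y\|-R$ and $k(y)=\psi(T)\,y/R$, so that $\|k\|\le2$. We have
\[
\ip{e}{k(y)}-\psi(T^\circ)U^\circ=\ip{e-e^\circ}{k(y)}+\psi(T)\frac{\ip{e^\circ}{y-y^\circ}}{R}+\big(\psi(T)-\psi(T^\circ)\big)U^\circ .
\]
Since $\|e^\circ\|/R$ and $U^\circ$ are bounded in $L^2$, the Cauchy--Schwarz inequality gives $\E\ip{e}{k(y)}\ge c_0-C\Delta$ with an absolute constant $C$.
By (\ref{deficit}) and $t\le3$, every $\beta>0$ satisfies
\[
\mse(f_0+\beta k,P)\le\VL-\frac{t\Delta^2}{25}-2\beta c_0+2\beta C\Delta+4\beta^2\le\VL-2\beta c_0+\frac{25C^2+12}{t}\beta^2 .
\]
Take $\beta=c_0t/(25C^2+12)$.
Neither $k$ nor $\beta$ depends on $P$, so the theorem holds with $c=c_0^2/(25C^2+12)$.
\end{proof}

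\begin{remark}
Theorem \ref{sharp} has two consequences.
\begin{itemize}
\item Take $d=d_0$ and $t=\eps\le1/4$.
The hypothesis of Corollary \ref{cor}(i) holds, and $1-V^*/\VL\ge c\,\eps/(4d_0)$.
So the rate in Theorem \ref{main} cannot be improved by more than its logarithmic factor.
\item Take $s=2$. Then $\lambda_{\max}(Q^*)=16/5$, and for $d\ge d_0$,
\[
\tfrac{16}{5}d-320\le V^*\le\tfrac{16}{5}d-c .
\]
So the gap in Theorem \ref{spec} has the correct order, even when $Q^*$ is a multiple of the identity.
By concavity and rotation invariance, the maximin problem has an isotropic solution, which gives $\VN\approx2.526\,d$.
The earlier bounds thus leave an interval of length proportional to $d$, whereas the new interval has bounded length.
\end{itemize}
\end{remark}

\section{Conclusion}
We have determined the optimal value of (\ref{wdre}) to first order when the radii are large, and at all radii for well-conditioned models of large dimension.
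In both regimes the robust linear estimator of \cite{Ding} is asymptotically minimax among all measurable estimators, although a saddle point need not exist and the maximin value can remain far below the minimax value.
Its near-optimality is certified by a mixture of admissible Gaussian distributions, which takes the place of a single least favorable distribution.

The numerical constants have not been optimized and are too large for small instances.
We do not know whether the factor $\ln(1/\eps)$ in Theorem \ref{main} is necessary.
The exact value of (\ref{wdre}) in low dimension at intermediate radii is not determined here.

\end{document}
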